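# The Worst-Case Length of a Rank-Aware Greedy List in Subspace-based Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a noiseless multiple measurement vector (MMV) problem whose unknown has rank $r$ and $k$ nonzero rows in general position. Under a restricted isometry property (RIP), the support filtering of Kim, Lee and Ye recovers the support from any list of atoms containing $k-r+1$ correct ones. We determine how long the list must be when it is produced by subspace S-OMP or its column-normalized variant. Fix any RIP constant $0<\delta<1$, of order $k$ plus the list length. For all $1\le r\le k/2$, the worst-case length is $\Theta(k\min\{\log 2r,\,k/r\})$, with constants depending only on $\delta$. The main part of the result is the lower bound, an explicit construction in which the entire sensing matrix is a near isometry. In particular, the $O(k)$ iteration guarantee for orthogonal matching pursuit does not extend to these rank-aware pursuits for any fixed $\delta>0$.

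## I. Introduction

An MMV problem asks for a matrix $X$ with $k$ nonzero rows, given $B=AX$. When the rank $r$ of $X$ equals $k$, the MUSIC criterion reads the support from the range of $B$. For $r<k$, Kim *et al.* [1] and Lee *et al.* [2] showed that the same is possible once $k-r$ correct atoms have been adjoined to $B$. They obtain these atoms from a greedy pursuit that orthonormalizes its residual at each step. Such pursuits are called rank aware [3].

A single wrong selection can spoil this procedure. Kim, Lee and Ye [4] therefore introduced support filtering, in which the pursuit produces a longer list and a subspace test discards the false entries. Their algorithm uses a list of length $k$, of which $k-r+1$ entries must be correct. The same test works on longer lists, so it is natural to improve the algorithm by letting the pursuit run further. A related two-stage method is studied in [5].

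The single-vector theory suggests that $O(k)$ steps should suffice. Zhang [6] proved that orthogonal matching pursuit (OMP) recovers every $k$-sparse vector in $30k$ steps if $\delta_{31k}\le 1/3$. For the column-normalized rank-aware pursuit and rows in general position, Kim, Wang, Nguyen and Shim [7] proved recovery in $k$ steps if
$$\delta_{k+1}<\frac{\sqrt r}{\sqrt{k+r/4}+\sqrt{r/4}} .$$
This threshold is a constant only when $r$ is proportional to $k$. They also obtained a constant threshold with $O(k)$ steps when $r=1$. Thus a linear list suffices at both ends of the range of ranks.

The main goal of this paper is to show that a linear list does not suffice in between. For each fixed RIP constant, we construct problems on which the pursuit selects on the order of $k\min\{\log r,k/r\}$ false atoms while half of the support is still missing, provided that $r$ and $k/r$ are large. We then prove upper bounds of the same order. For $r\approx\sqrt k$, for example, the worst-case length is $\Theta(k\log k)$.

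## II. Support Filtering with a Long List

### A. Notations and Mathematical Preliminaries

The matrix $A\in\mathbb R^{m\times n}$ has unit columns $\mathbf a_j$. The matrix $X\in\mathbb R^{n\times r}$ has rank $r$ and row support $S$, with $|S|=k$, and $B=AX$. Indices in $S$ are *correct* and the others are *false*. The nonzero rows of $X$ are in *general position* if any $r$ of them are linearly independent.

We write $A_I$ for a set of columns, $X^I$ for a set of rows, $R(\cdot)$ for the range, $P_V$ for an orthogonal projection, and $*$ for the adjoint. The RIP constant $\delta_s(A)$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf x\|^2\le\|A\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$$
for all $\mathbf x$ with at most $s$ nonzero entries.

Table I describes the pursuit. Rule (a) is subspace S-OMP [1]. Rule (b) is known as RA-ORMP [3] or OSMP [2], and is the one-index case of the algorithm in [7]. All our results hold for either rule.

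**Table I**

| Algorithm: rank-aware pursuit |
|:--|
| Set $I_0=\emptyset$. For $t=0,1,\dots$: |
| 1. Let $P_t=P^\perp_{R(A_{I_t})}$ and $Y_t=P_tB$. Stop if $Y_t=0$. |
| 2. Choose $j_t\notin I_t$ with the largest *score*, which is (a) $\lVert P_{R(Y_t)}\mathbf a_j\rVert^2$ or (b) $\lVert P_{R(Y_t)}\mathbf a_j\rVert^2/\lVert P_t\mathbf a_j\rVert^2$. |
| 3. Set $I_{t+1}=I_t\cup\{j_t\}$. |

### B. The Worst-Case List Length

The following criterion is that of [4, Theorems 2 and 3], without the restriction $|I|\le k$.

**Proposition 1.** *Suppose the nonzero rows of $X$ are in general position, $\delta_{|I|+k}(A)<1$, and $|I\cap S|\ge k-r+1$. Then $j\in S$ if and only if $\mathbf a_j\in R([A_{I\setminus\{j\}}\ B])$.*

*Proof.* At most $r$ indices of $S$ lie outside $I\setminus\{j\}$, and the corresponding rows of $X$ are independent. Hence $R([A_{I\setminus\{j\}}\ B])=R(A_{(I\setminus\{j\})\cup S})$. The claim follows because the columns indexed by $I\cup S\cup\{j\}$ are independent. ∎

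**Definition 1.** Let $N^*(k,r,\delta)$ be the least $N$ with the following property. Whenever $\delta_{N+k}(A)\le\delta$ and the nonzero rows of $X$ are in general position, the pursuit selects at least $k-r+1$ correct indices within $N$ steps.

**Theorem 1.** *For every $0<\delta<1$ there are $c_\delta,C_\delta>0$ such that, for all $1\le r\le k/2$,*
$$c_\delta\,k\min\{\ln 2r,\ k/r\}\le N^*(k,r,\delta)\le C_\delta\,k\min\{\ln 2r,\ k/r\}.$$

Section III gives the construction, and Section IV gives the upper bounds and completes the proof.

## III. Construction of a Long False List

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta<1$ and $\Gamma=e^{C/\delta}$, and suppose $r\ge\Gamma$ and $k\ge\Gamma r$. Then there are a square matrix $A$ with unit columns and $\delta_s(A)\le\delta$ for every $s$, and a rank-$r$ matrix $X$ with $k$ nonzero rows in general position, such that an initial segment of the list has at most $k/2$ correct indices and at least*
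$$c\,\delta\,k\min\Big\{\ln r,\ \frac{k}{\Gamma r}\Big\}$$
*false indices. No ties occur during this segment.*

The idea is to let each correct atom take part in about $\log r$ columns of $B$, each of which causes its own false selections. Ordinarily these columns would together give the correct atom a large score. We prevent this by letting them evolve on different time scales and hiding the atom from the slow ones. One additional column controls the order of the selections.

In this section $\epsilon=c_0\delta$, where $c_0$ is a small absolute constant, and all constants in $O(\cdot)$ are absolute. We put
$$\lambda=1-e^{-\pi/(2\epsilon)},\qquad \nu=1-\lambda^2 .$$

### A. Hiding Correct Atoms: A Triangular Near Isometry

Let $\phi(z)=(1-z)^{-\mathrm i\epsilon}=\sum_{l\ge0}\phi_lz^l$, so that $\phi_0=1$. On complex square-summable sequences, define
$$(Tx)_q=\sum_{l\ge0}\phi_l\,x_{q+l},\qquad q\ge 0 .$$

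**Lemma 1.** *We have $\|T\|,\|T^{-1}\|\le e^{\pi\epsilon/2}$, and $T$ maps $(\lambda^q)_{q\ge0}$ to $(\mathrm i\lambda^q)_{q\ge0}$. The numbers $\omega_l=\sum_{j=0}^l\bar\phi_j\lambda^{l-j}$ satisfy*
$$|\omega_l|\le e^{\epsilon^2}\quad(l\ge0),\qquad |\omega_l|=O\Big(\frac1{l(1-\lambda)}\Big)\quad(l\ge1).\tag{1}$$

*Proof.* See Appendix A. ∎

Thus $T$ is triangular with unit diagonal and is nearly an isometry, yet it turns a real sequence into an imaginary one. Real parts will represent correct atoms, and imaginary parts will represent groups consisting mostly of false atoms.

### B. The Sensing Matrix and the Signal

*Parameters.* Let
$$L=\Big\lfloor\min\Big\{\tfrac12\log_2r,\ \frac k{\Gamma r}\Big\}\Big\rfloor\ge1,$$
and let $b$ be the least power of two with $b\ge L\epsilon^{-6}$. Set
$$f=\lfloor c_1\epsilon b\rfloor,\qquad \gamma=1+\frac\epsilon4,\qquad F=\frac{18}{25}+\gamma^2f,\qquad \theta=\frac\nu F,$$
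$$\mu=\sqrt{1-\theta\Big(b+\frac{32L}{25}\Big)},\qquad M=\Big\lfloor\frac k{2b+4L}\Big\rfloor,\qquad \tau_i=2^i\Big\lceil\frac1{1-\lambda}\Big\rceil\quad(1\le i\le L).$$
The absolute constant $c_1$ is fixed in Lemma 2. We then choose $c_0$ small and finally $C$ large.

Since $\nu\le2e^{-\pi/(2\epsilon)}$, a small $c_0$ gives
$$L\epsilon^{-4}\le f\le F\le3f\le b,\qquad \theta\le\epsilon^4,\qquad 1-\epsilon^2\le\mu\le\lambda.\tag{2}$$
Both $b$ and $1/\theta$ are at most $Le^{O(1/\epsilon)}$, and $\sum_i\tau_i\le\sqrt r\,e^{O(1/\epsilon)}$. Since $r\ge\Gamma$ and $k\ge\Gamma rL$, a large $C$ gives
$$\sum_{i=1}^L\tau_i<r,\qquad r\lceil8/\theta\rceil\le k/2,\qquad M\ge k/(8b).\tag{3}$$

*Indices.* We arrange the indices $0,1,\dots,n-1$ into $M$ consecutive *rounds*, numbered from $0$, followed by $r$ *tails*.

- A round consists of $L$ *chains*, followed by a *block* of $b$ indices.
- A chain consists of two *keys*, followed by $f$ false indices.
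- The set $S$ consists of all keys, blocks and tails.

The rounds contain $M(b+2L)\le k/2$ indices of $S$. By (3), we can give every tail at least $8/\theta$ indices and have $|S|=k$.

On each chain, define weights $w_j$ equal to $-3/5$ on the first key, $3/5$ on the second key, and $\gamma$ on the false indices. Let $\mathbf y_{p,i}$ be the unit vector with entries $w_j/\sqrt F$ on chain $i$ of round $p$.

Next, take $L$ rows of a Hadamard matrix of order $b/2$, replace each entry $\pm1$ by the pair $(\pm1,\mp1)$, and divide by $\sqrt b$. Placing these vectors on the block of round $p$ gives orthonormal vectors $\mathbf h_{p,1},\dots,\mathbf h_{p,L}$. Each sums to zero, and its sum over any final segment of the block has modulus at most $b^{-1/2}$.

*Columns of $B$.* Each column is assigned its own tail, and $\mathbf z$ denotes the positive constant unit vector on that tail. There are three kinds of columns.

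1. For each $1\le i\le L$ and $0\le a<\tau_i$ there is a *lane*. Its *slots* $q=0,\dots,Q-1$ are the rounds $a+q\tau_i<M$; possibly $Q=0$. Within this lane, we abbreviate $\mathbf y_q=\mathbf y_{a+q\tau_i,i}$ and $\mathbf h_q=\mathbf h_{a+q\tau_i,i}$. The column is
$$\mathbf v=\sum_{q<Q}\lambda^q\mathbf y_q+\lambda^Q\nu^{-1/2}\mathbf z .$$
2. There is one *pointer*. Put $s_j=1$ on blocks, $s_j=4/5$ on keys, and $s_j=0$ on false indices. The pointer has entries $\mu^ps_j$ in round $p$, and equals $\mu^M\theta^{-1/2}\mathbf z$ on its tail.
3. Each remaining column is just its vector $\mathbf z$.

*The matrix $A$.* For a lane, let $\mathcal E$ be the span of its vectors $\mathbf h_q,\mathbf y_q,\mathbf z$. These spaces are mutually orthogonal. They are also orthogonal to the pointer, because each $\mathbf h_q$ sums to zero and the two keys of a chain cancel.

Let $\zeta$ be the unit sequence equal to $\sqrt\nu\,\lambda^{q-Q}$ for $q\ge Q$ and to zero for $q<Q$. Then $(T\zeta)_q=\mathrm i\zeta_q$ for $q\ge Q$, so $T$ restricts to a real-linear map
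$$\mathbb C^Q\oplus\mathbb R\zeta\ \longrightarrow\ \mathbb C^Q\oplus\mathbb R\,\mathrm i\zeta .$$
Identify both sides isometrically with $\mathcal E$. The vectors $\mathbf h_q$ and $\mathbf y_q$ correspond to $1$ and $\mathrm i$ in position $q$. The vector $\mathbf z$ corresponds to $\zeta$ on the left and to $\mathrm i\zeta$ on the right.

Let $\Phi$ act as this map on each lane space, and as the identity on the orthogonal complement of their sum. It has the following properties.

- Its singular values lie in $[e^{-\pi\epsilon/2},e^{\pi\epsilon/2}]$.
- It is upper triangular with unit diagonal, since $\Phi-\mathrm{Id}$ maps each of $\mathbf h_q,\mathbf y_q,\mathbf z$ into strictly earlier rounds.
- Every column of $\Phi^{-1}B$ is supported on $S$. For a lane, $\Phi^{-1}\mathbf v=\sum_{q<Q}\lambda^q\mathbf h_q+\lambda^Q\nu^{-1/2}\mathbf z$, and the other columns are fixed by $\Phi$.
- Each coordinate vector satisfies $\|\Phi\mathbf e_j-\mathbf e_j\|=O(\epsilon^2)$. Indeed, its projection onto the sum of the lane spaces has squared norm at most $\max\{L/b,\gamma^2/F,\theta\}=O(\epsilon^4)$.

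Define the *predecessor* $j^-$ of a false index to be $j-1$. For a key or block index, let it be the preceding index of $S$. Index $0$ and the tail indices have no predecessor. Let $E\mathbf e_j=\mathbf e_{j^-}$, with $E\mathbf e_j=0$ if there is no predecessor. Each index is the predecessor of at most two others, so $\|E\|\le\sqrt2$. Finally, set
$$\tilde A=\Phi(\mathrm{Id}-\epsilon E),\qquad A=\tilde AD^{-1},\qquad X=A^{-1}B,$$
where $D$ is the diagonal matrix of column norms of $\tilde A$.

All singular values of $A$ are $1+O(\epsilon)$, so $\delta_s(A)\le\delta$ for every $s$ when $c_0$ is small. The matrix $E$ preserves the space of vectors supported on $S$. Hence $X=D(\mathrm{Id}-\epsilon E)^{-1}\Phi^{-1}B$ is supported on $S$.

### C. The Order of the Selections

We show that the pursuit takes the indices of the rounds in increasing order. Suppose $I_t=\{0,\dots,t-1\}$, where $t$ lies in round $p$. Since $A$ is triangular, $P_t$ simply erases the coordinates below $t$.

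For each column $\mathbf v$ of $B$, let $\hat{\mathbf v}=P_t\mathbf v/\|P_t\mathbf v\|$. These vectors are mutually orthogonal, with one exception: if $t$ is a second key, the pointer and one lane have inner product $O(\theta)$. Define
$$\mathbf u_j=\theta^{-1/2}\big((\Phi^*\hat{\mathbf v})_j\big)_{\mathbf v}\in\mathbb R^r,$$
which has one coordinate for each column of $B$. By triangularity, $\mathbf u_j=0$ for $j<t$.

Each column of $\tilde A$ has diagonal entry $1$ and an off-diagonal part of norm $O(\epsilon)$. Thus, for $j\ge t$, its squared norm is $1+O(\epsilon^2)$ both before and after applying $P_t$. Under either rule, it follows that
$$\mathrm{score}(j)=(1+O(\epsilon^2))\,\theta\,\|\mathbf u_j-\epsilon\,\mathbf u_{j^-}\|^2,\tag{4}$$
where $\mathbf u_{j^-}=0$ if there is no predecessor.

**Lemma 2.** *If $j$ is a tail index, then $\|\mathbf u_j\|\le1/2$. If $j\ge t$ lies in round $p+d$, then only the pointer and lane coordinates of $\mathbf u_j$ can be nonzero, and the following hold.*

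1. *The pointer coordinate is $\mu^ds_j+O(\epsilon^2)$.*
2. *If $j$ is in a chain, only the lane using that chain contributes. Its coordinate is $\xi w_j$, where $\xi$ is common to the unselected indices of the chain and $|\xi|\le1+O(\epsilon^2)$. If $d=0$, then $\xi=1+O(\epsilon^2)$.*
3. *If $j$ is in a block, the vector of its lane coordinates has norm at most $1/4$, and vanishes when $d<\tau_1$.*

*Proof.* First let $\mathbf v$ be the pointer. The definition of $\mu$ gives
$$\mu^{p+1}\theta^{-1/2}\le\|P_t\mathbf v\|\le\mu^p\theta^{-1/2},$$
so $\theta^{-1/2}\hat{\mathbf v}$ has entries $\mu^ds_j+O(\epsilon^2)$. Its inner products with $\mathbf h_{p,i}$ and $\mathbf y_{p,i}$ are $O(b^{-1/2})$ and $O(F^{-1/2})$, and it is orthogonal to all other basis vectors of the lane spaces. Applying $\Phi^*$ therefore changes it by a vector of norm $O(\sqrt{L/f})=O(\epsilon^2)$. This proves item 1.

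Now let $\mathbf v$ be a lane. If all its chains have been selected, then $\Phi^*P_t\mathbf v$ is a multiple of $\mathbf z$. Otherwise, let $q$ be its first slot whose chain is not completely selected, and put $\rho=\|P_t\mathbf y_q\|^2$. Then
$$\lambda^{q+1}\nu^{-1/2}\le\|P_t\mathbf v\|\le\lambda^q\nu^{-1/2}.\tag{5}$$

The component $\lambda^q(P_t\mathbf y_q-\rho\mathbf y_q)$ of $P_t\mathbf v$ is orthogonal to all lane spaces, so $\Phi^*$ fixes it. The rest of $P_t\mathbf v$ lies in $\mathcal E$ and corresponds to the sequence
$$\mathrm i\,(0,\dots,0,\rho\lambda^q,\lambda^{q+1},\lambda^{q+2},\dots).$$
Applying $T^*$ gives zero before position $q$. In position $q+l$ it gives $\mathrm i\lambda^q\Omega_l$, where
$$\Omega_0=\rho,\qquad \Omega_l=\rho\,\omega_l+(1-\rho)\lambda\,\omega_{l-1}\quad(l\ge1).$$
The real and imaginary parts of $\mathrm i\lambda^q\Omega_l$ are the coefficients of $\mathbf h_{q+l}$ and $\mathbf y_{q+l}$.

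In particular, $\Phi^*P_t\mathbf v$ equals $\lambda^qP_t\mathbf y_q$ in slot $q$, and it vanishes on the blocks of all slots up to and including $q$. Item 2 now follows from (1), (5) and $\theta=\nu/F$.

For item 3, note that exactly one lane of each period $\tau_i$ uses the block containing $j$. That lane contributes only if this block is in its slot $q+l$ with $l\ge1$. Slot $q$ lies in one of the rounds $p,\dots,p+\tau_i$, so in this case $\tau_i\le d\le2l\tau_i$. The contribution has modulus at most $\sqrt{F/b}\,|\Omega_l|/\lambda$. By (1), the sum of the squared contributions is at most
$$O\Big(\frac fb\Big)\sum_{i:\ \tau_i\le d}\min\Big\{1,\ \Big(\frac{\tau_i}{d(1-\lambda)}\Big)^2\Big\}
=O\Big(\frac fb\Big(1+\ln\frac1{1-\lambda}\Big)\Big)=O\Big(\frac f{\epsilon b}\Big).$$
Here we used the fact that the $\tau_i$ double. We fix $c_1$ so that this bound is at most $1/16$. The sum is empty when $d<\tau_1$.

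Finally, each $\Phi^*\hat{\mathbf v}$ is constant on its own tail, which has at least $8/\theta$ indices. The only other contribution to that tail is the $O(\epsilon^2)$ error from the pointer. Hence $\|\mathbf u_j\|^2\le\|\Phi\|^2/8+O(\epsilon^4)\le1/4$ on the tails. ∎

*Proof of Theorem 2.* Call an unselected index in a round *ready* if its predecessor is selected or does not exist. The index $t$ is ready. If $t$ is correct, no other index is ready. If $t$ is false, the only other ready index is the next correct one, which is in the same round.

Lemma 2 gives the values in Table II, each up to an error $O(\epsilon^2)$.

**Table II**

| Index $j\ge t$ | $\lVert\mathbf u_j-\epsilon\mathbf u_{j^-}\rVert^2$ |
|:--|:--|
| ready, false | $\gamma^2$ |
| ready, key or block | $1$ |
| not ready, false | at most $(\gamma-\frac35\epsilon)^2$ |
| not ready, first key | at most $\frac{16}{25}(1-\epsilon)^2+\frac9{25}$ |
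| not ready, second key | at most $\frac{16}{25}(1-\epsilon)^2+\frac9{25}(1+\epsilon)^2$ |
| not ready, block, $d<\tau_1$ | at most $(1-\frac45\epsilon)^2$ |
| block with $d\ge\tau_1$, or tail | at most $1/2$ |

Two rows need comment. The predecessor of a first key is either a key of another chain or a block index of the previous round. Since every period is at least two, it has no coordinate in the lane of that first key, so its lane coordinates add only $O(\epsilon^2)$. In the last row we used $\mu^d\le\lambda^{\tau_1}\le e^{-2}$.

For small $\epsilon$, every index that is not ready has value at most $1-\epsilon/2$. A ready correct index has value $1+O(\epsilon^2)$, and a ready false index has value $1+\epsilon/2+O(\epsilon^2)$. By (4), $t$ is the unique maximizer of the score.

By induction, the pursuit selects all $M$ rounds in order. These contain at most $k/2$ correct indices. By (3), the number of false indices is
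$$MLf\ge\frac{c_1\epsilon}{16}\,kL\ge c\,\delta\,k\min\Big\{\ln r,\frac k{\Gamma r}\Big\}.$$

It remains to obtain general position. Throughout this segment $P_tB$ has rank $r$, so the scores are continuous in $X$. We used finitely many strict inequalities. A sufficiently small perturbation of $X^S$ therefore preserves the selections, and it can be chosen to make every $r\times r$ minor nonzero. ∎

**Remark 1.** To obtain $m<n$, take the direct sum of $A$ with a wide matrix that has unit columns and RIP constant at most $\delta$ at the desired order. The added atoms have score zero.

**Corollary 1.** *If $r\ge2$, $k\ge r^2$ and $N^*(k,r,\delta)\le Kk$, then $\delta\le\max\{2C,K/c\}/\ln r$.*

*Proof.* If $\delta\ge2C/\ln r$, then $\Gamma\le\sqrt r$ and $k/(\Gamma r)\ge\sqrt r\ge\ln r$. Theorem 2 then gives $c\delta\ln r\le K$. ∎

## IV. Matching Upper Bounds

In this section we write
$$\alpha=1-\delta,\qquad\beta=1+\delta,\qquad\kappa=\beta/\alpha,\qquad\ell=\ln4\kappa .$$

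**Theorem 3.** *Suppose $\delta_{N+k}(A)\le\delta<1$ and the pursuit makes at least $N$ selections.*

1. *We have $N\le81(\ell/\alpha)\,k\,(1+\log_4r)$.*
2. *If the nonzero rows of $X$ are in general position and $|I_N\cap S|\le k-r$, then $|I_N\setminus S|\le k^2\ln\kappa/(\alpha r)$.*

Let $J_t=S\setminus I_t$, so that $Y_t=P_tA_{J_t}X^{J_t}$. Since $\|P_tA_{J_t}\mathbf x\|=\min_{\mathbf x'}\|A_{J_t}\mathbf x+A_{I_t}\mathbf x'\|$, the RIP gives
$$\alpha\|\mathbf x\|^2\le\|P_tA_{J_t}\mathbf x\|^2\le\beta\|\mathbf x\|^2\qquad(t\le N).\tag{6}$$
In particular, the pursuit stops at such a time only if $S\subset I_t$. Put
$$G_t=Y_t^*Y_t,\qquad \mathbf q_t=\frac{P_t\mathbf a_{j_t}}{\|P_t\mathbf a_{j_t}\|},\qquad g_t=\|P_{R(Y_t)}\mathbf q_t\|^2 .$$
Then $Y_{t+1}=(\mathrm{Id}-\mathbf q_t\mathbf q_t^*)Y_t$, so $G_t$ decreases in the semidefinite order. Under either rule,
$$g_t\ge\|P_{R(Y_t)}\mathbf a_j\|^2\quad\text{for all }j.\tag{7}$$

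### A. The Logarithmic Bound

For times $0\le a\le b\le N$, let $k(a,b)=|J_a\setminus J_b|$ be the number of correct selections in $[a,b)$. Let $h(a,b)$ be the number of negative eigenvalues of $G_b-G_a/(4\kappa)$. It counts the directions in which the residual has dropped substantially.

Zhang [6] used the fact that a large drop in the residual forces correct selections. The next lemma is a subspace version of this observation.

**Lemma 3.** *For $a<b$, we have $h(a,b)\le(4/\alpha)\,g_a\,k(a,b)$. Moreover, $g_t\ge\alpha\,\mathrm{rank}(G_t)/k$.*

*Proof.* Let $\mathbf u$ lie in the negative eigenspace, and put $\mathbf y=Y_a\mathbf u$ and $H=J_a\setminus J_b$. Then
$$\mathbf y=P_aA_HX^H\mathbf u+P_aA_{J_b}X^{J_b}\mathbf u .$$
By (6), the last term has squared norm at most $\kappa\|Y_b\mathbf u\|^2\le\|\mathbf y\|^2/4$, and $\|X^H\mathbf u\|\le\|\mathbf y\|/\sqrt\alpha$. Taking the inner product with $\mathbf y$ gives $\|A_H^*\mathbf y\|^2\ge\alpha\|\mathbf y\|^2/4$.

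The map $Y_a$ is injective on the negative eigenspace. Summing over an orthonormal basis of its image and using (7), we obtain $\alpha h(a,b)/4\le|H|g_a$.

Similarly, (6) gives $\|A_{J_t}^*\mathbf y\|^2\ge\alpha\|\mathbf y\|^2$ for all $\mathbf y\in R(Y_t)$. Summing over an orthonormal basis proves the second claim. ∎

For a subspace $U\subset\mathbb R^r$, let $g_t(U)=\|P_{Y_tU}\mathbf q_t\|^2$.

**Lemma 4.** *For every $U$ and $a\le b$, there is a subspace $U'\supset U$ with $\mathrm{codim}\,U'\le h(a,b)$ and*
$$\sum_{a\le t<b}\big(g_t(U')-g_t(U)\big)\le\ell\,\mathrm{codim}\,U .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3, item 1.* Let $W(a,b)=\max_{a\le t<b}1/g_t$, with $W(a,a)=0$, and let $\Lambda=1+64\ell/\alpha$. We claim that $\mathrm{codim}\,U<4^p$ implies
$$\sum_{a\le t<b}\frac{g_t-g_t(U)}{g_t}\le p\Lambda\,k(a,b)+4^{p+1}\ell\,W(a,b).\tag{8}$$
For $p=0$ the left side is zero.

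Let $p\ge1$ and $d=4^{p-1}$. Starting from $a_0=a$, let $a_{i+1}$ be the least $t\in(a_i,b]$ with $h(a_i,t)\ge d$. Let $a_s$ be the last time so defined. Set $b_i=a_{i+1}-1$ for $i<s$, and $b_s=b$. Then $h(a_i,b_i)<d$ for every $i$.

The intervals $[a_i,b_i)$ cover $[a,b)$ except for $s$ steps. Each omitted step contributes at most one to (8). Lemma 3 places a correct selection in each $[a_i,a_{i+1})$, so $s\le k(a,b)$.

On $[a_i,b_i)$, apply Lemma 4 and then the induction hypothesis to $U'$. This interval contributes at most
$$(p-1)\Lambda\,k(a_i,b_i)+8\ell d\,W(a_i,b_i).$$
If $i\le s-2$ and $t\in[a_i,b_i)$, then $G_t\succeq G_{a_{i+1}}$, so $h(t,a_{i+2})\ge h(a_{i+1},a_{i+2})\ge d$. Lemma 3 gives $d/g_t\le(4/\alpha)k(a_i,a_{i+2})$. Treating the last two intervals separately, we find
$$\sum_i d\,W(a_i,b_i)\le(8/\alpha)\,k(a,b)+2d\,W(a,b).$$
Adding the contributions proves (8).

Now divide the $N$ steps into intervals on which $4^{p-1}\le\mathrm{rank}\,G_t<4^p$, where $1\le p\le1+\log_4r$. On such an interval $[a,b)$, take $U=\ker G_a$. Then $g_t(U)=0$, and Lemma 3 gives $W(a,b)\le k/(\alpha4^{p-1})$. By (8),
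$$b-a\le p\Lambda\,k(a,b)+16\ell k/\alpha .$$
Summing over $p$ and using $\ell/\alpha\ge1$ completes the proof. ∎

### B. The Bound for Large Rank

*Proof of Theorem 3, item 2.* For $t\le N$ we have $|J_t|\ge r$, so $M_t=(X^{J_t})^*X^{J_t}$ is invertible. By (6),
$$\alpha^r\le\Psi_t:=\frac{\det G_t}{\det M_t}\le\beta^r .$$
Every step multiplies $\det G_t$ by $1-g_t$. A false step leaves $M_t$ unchanged, so by Lemma 3 it multiplies $\Psi_t$ by at most $e^{-\alpha r/k}$.

If a correct index $j$ is selected, then
$$1-g_t=\min_{\mathbf u}\frac{\|P_tA_{J_t}(\mathbf e_j-X^{J_t}\mathbf u)\|^2}{\|P_t\mathbf a_j\|^2}
\le\kappa\min_{\mathbf u}\|\mathbf e_j-X^{J_t}\mathbf u\|^2=\kappa\,\frac{\det M_{t+1}}{\det M_t}.$$
Thus a correct step multiplies $\Psi_t$ by at most $\kappa$. Consequently,
$$\alpha^r\le\beta^r\kappa^{k-r}\exp\big(-|I_N\setminus S|\,\alpha r/k\big),$$
which is the desired bound. ∎

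*Proof of Theorem 1.* The two items of Theorem 3 give the two upper bounds. If $r\ge\Gamma$ and $k\ge\Gamma r$, the lower bound follows from Theorem 2, because $k-r+1>k/2$. Otherwise $\min\{\ln2r,k/r\}$ is bounded in terms of $\delta$, and the trivial estimate $N^*\ge k-r+1>k/2$ suffices. ∎

## V. Discussion

### A. Relation to Sequential CS-MUSIC and S-OMP

Sequential CS-MUSIC [4] keeps $k-r$ entries of its initial list and afterwards only adds indices. In Theorem 2, every choice of $k-r$ entries from the initial segment includes a false one. Hence no change in the filtering rule repairs the algorithm on such a list. Conversely, Proposition 1 and Theorem 3 give exact recovery once the list is a sufficiently large multiple of $k\min\{\ln2r,k/r\}$, under an RIP of the corresponding order.

The extra factor comes from orthonormalizing the residual. Ordinary S-OMP maximizes $\|Y_t^*\mathbf a_j\|$. For that rule, the rank-one case of Section IV-A applies with Frobenius norms, the scalar $G_t=\|Y_t\|_F^2$, and $g_t=1-G_{t+1}/G_t$. It gives at most $81\ell k/\alpha$ steps at every rank, which is essentially Zhang's theorem [6].

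### B. Relation to Triangular Factorization

It is classical that the triangular factor of a matrix close to the identity can be far from the identity. This reflects the unboundedness of triangular truncation [8] and is related to Larson's similarity theorem for nests [9]. Lemma 1 is an elementary instance of that phenomenon. Our contribution is to run many copies on the same correct atoms, at geometrically spaced periods, while controlling the greedy order.

### C. Limitations of the Analysis

The results concern worst-case matrices and noiseless data, and only lists produced by the rules in Table I. Our signal has a large dynamic range, and $\Gamma$ is large. The example therefore does not conflict with the good performance observed on random problems in [4]. Since its inequalities are strict, it persists under sufficiently small perturbations of $B$, but we have not quantified their size.

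The bounds match in $k$ and $r$, but not in $\delta$. For $k\ge r^2$, Corollary 1 shows that $\delta=O(1/\log r)$ is necessary for a linear list. We have not proved that it is sufficient.

## VI. Conclusion

We determined how far support filtering can be strengthened by lengthening a rank-aware greedy list. For a fixed RIP constant, rows in general position and $r\le k/2$, the worst-case length is of order $k\min\{\log2r,k/r\}$. It is linear in $k$ when $r$ or $k/r$ is bounded, and superlinear when both grow.

## Appendix A

*Proof of Lemma 1.* On the unit disc, $|\phi(z)|=e^{\epsilon\arg(1-z)}$ lies in $[e^{-\pi\epsilon/2},e^{\pi\epsilon/2}]$. The operator $T^*$ is multiplication by $\overline{\phi(\bar z)}$ on the Hardy space $H^2$, and its inverse is multiplication by the reciprocal. This gives the norm bounds. The sequence $(\lambda^q)$ is an eigenvector of $T$ with eigenvalue
$$\phi(\lambda)=e^{-\mathrm i\epsilon\ln(1-\lambda)}=\mathrm i .$$

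The partial sum $\sigma_l=\sum_{j\le l}\phi_j$ is the $l$-th coefficient of $(1-z)^{-1-\mathrm i\epsilon}$, so
$$\sigma_l=\prod_{j=1}^l\Big(1+\frac{\mathrm i\epsilon}j\Big).$$
Hence $|\sigma_l|\le e^{\epsilon^2}$ and $|\phi_j|=\epsilon|\sigma_{j-1}|/j\le e^{\epsilon^2}\epsilon/j$ for $j\ge1$. Write
$$\omega_l=\lambda^l\bar\sigma_l+\sum_{j=1}^l\bar\phi_j\,\lambda^{l-j}(1-\lambda^j).$$
Using $1-\lambda^j\le j(1-\lambda)$, we obtain
$$|\omega_l|\le e^{\epsilon^2}\big(\lambda^l+\epsilon(1-\lambda^l)\big)\le e^{\epsilon^2}.$$
Using the same estimate for $j\le l/2$, and $|\phi_j|\le2e^{\epsilon^2}\epsilon/l$ for $j>l/2$, we also obtain
$$|\omega_l|\le e^{\epsilon^2}\Big(\lambda^l+\epsilon\lambda^{l/2}+\frac{2\epsilon}{l(1-\lambda)}\Big).$$
Since $\lambda^{l/2}\le2/(l(1-\lambda))$, this proves (1). ∎

## Appendix B

*Proof of Lemma 4.* Let $\tilde Y_t=P^\perp_{R(A_{I_t})+BU}B$ and $\tilde G_t=\tilde Y_t^*\tilde Y_t$. Then
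$$\mathbf u^*\tilde G_t\mathbf u=\min_{\mathbf u'\in U}\|Y_t(\mathbf u+\mathbf u')\|^2 .$$
Let $\mathcal N$ be the negative eigenspace of $\tilde G_b-\tilde G_a/(4\kappa)$, and set $U'=\mathcal N^\perp$. Both matrices vanish on $U$, so $U\subset U'$.

Choose a minimizer $\mathbf u'$ at time $b$ that depends linearly on $\mathbf u$. For nonzero $\mathbf u\in\mathcal N$,
$$\|Y_b(\mathbf u+\mathbf u')\|^2=\mathbf u^*\tilde G_b\mathbf u<\frac{\mathbf u^*\tilde G_a\mathbf u}{4\kappa}\le\frac{\|Y_a(\mathbf u+\mathbf u')\|^2}{4\kappa}.$$
Thus $G_b-G_a/(4\kappa)$ is negative definite on a subspace of dimension $\dim\mathcal N$. This gives $\mathrm{codim}\,U'\le h(a,b)$.

On $U'$ we have $\tilde G_a/(4\kappa)\preceq\tilde G_t\preceq\tilde G_a$ for $a\le t\le b$. These forms therefore have a common kernel in $U'$, which contains $U$. Let the columns of $Z$ be a basis of a complement of that kernel in $U'$. There are at most $\mathrm{codim}\,U$ of them.

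The space $Y_tU'$ is the orthogonal sum of $Y_tU$ and $R(\tilde Y_tZ)$. Let $\tilde{\mathbf q}_t$ be the normalization of $P^\perp_{Y_tU}\mathbf q_t$, or zero if this vector vanishes. Then $\tilde Y_{t+1}=(\mathrm{Id}-\tilde{\mathbf q}_t\tilde{\mathbf q}_t^*)\tilde Y_t$, and
$$g_t(U')-g_t(U)=\|P_{R(\tilde Y_tZ)}\mathbf q_t\|^2\le\|P_{R(\tilde Y_tZ)}\tilde{\mathbf q}_t\|^2
=1-\frac{\det(Z^*\tilde G_{t+1}Z)}{\det(Z^*\tilde G_tZ)} .$$
Using $1-x\le-\ln x$ and summing over $t$, we conclude that
$$\sum_{a\le t<b}\big(g_t(U')-g_t(U)\big)\le\ln\frac{\det(Z^*\tilde G_aZ)}{\det(Z^*\tilde G_bZ)}\le\ell\,\mathrm{codim}\,U .$$
∎
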